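# Lipschitz Moduli of Probability Functions: Unions of Polyhedra and Gaussian Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**
Probability functions acting on finite unions of polyhedra are known to be locally Lipschitzian under mild conditions. We ask how large the modulus can be. We consider a Gaussian vector in $\mathbb R^m$, a union of $\ell$ polyhedra with arbitrarily many normalized inequalities, and decisions that move the right-hand sides. For one polyhedron the worst modulus is of order $m^{1/4}$, by results of Ball and Nazarov. For $\ell\ge3$ we construct a union with modulus at least $c(\ell+m^{1/4}e^{c\sqrt{\log\ell}})$. We also prove that the modulus never exceeds $C\ell\log^{11}\ell+m^{1/4}e^{C\sqrt{\log\ell\log\log\ell}}$. Hence, for $m\ge\ell^4$ and $\ell\to\infty$, the worst modulus is $m^{1/4}\exp((\log\ell)^{1/2+o(1)})$. The same estimates hold for the largest Gaussian perimeter of such a union.

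**Keywords** Probability functions · Lipschitz modulus · Gaussian perimeter · Difference-of-convex

**Mathematics Subject Classification** 90C15 · 52A40 · 60E15

## 1 Introduction

A probabilistic constraint asks that a random inequality system hold with a prescribed probability [1]. To treat it by nonlinear programming, one needs first-order information on that probability. For convex systems under Gaussian laws such information is available in considerable generality, e.g., [2, 3]. Van Ackooij, Javal and Pérez-Aros [4] went beyond convexity. Motivated by cutting plane models of difference-of-convex (DC) constraints, they studied finite unions of polyhedra and gave conditions for local Lipschitz continuity and for continuous differentiability.

Their argument expands the union by inclusion–exclusion and does not quantify the modulus. Yet the modulus measures how much safety is lost when the data are slightly wrong. Since cutting plane models keep acquiring rows, one would like an estimate that is independent of the number of rows. In this paper we determine, almost exactly, the best estimate of this kind for

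$$\varphi(x)=\mathbb P\Big[\xi\in\bigcup_{j=1}^{\ell}M_j(x)\Big],\qquad M_j(x)=\{z\in\mathbb R^m: A_jz\le b_j(x)\}.\tag{1}$$

Here $\xi$ is a nondegenerate Gaussian vector, the matrices are constant, and each row $a$ is scaled so that $\langle a,\xi\rangle$ has variance one. After an affine change of variables, $\xi$ is standard and the rows are unit vectors. We assume this throughout.

Let $\Gamma(m,\ell)$ be the supremum of the Gaussian perimeters of unions of $\ell$ polyhedra in $\mathbb R^m$. It is also the best constant in

$$|\varphi(x)-\varphi(x')|\le\Gamma(m,\ell)\max_j\|b_j(x)-b_j(x')\|_\infty\tag{2}$$

(Theorem 5.1). Our main result, Theorems 4.1 and 4.2, is that for all $m\ge1$ and $\ell\ge3$,

$$c\Big(\ell+m^{1/4}e^{c\sqrt{\log\ell}}\Big)\ \le\ \Gamma(m,\ell)\ \le\ C\ell\log^{11}\ell+m^{1/4}e^{C\sqrt{\log\ell\,\log\log\ell}}.\tag{3}$$

In high dimension, the price of a union thus exceeds every power of $\log\ell$ and is smaller than every power of $\ell$. The following informal example shows where the exponent comes from.

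*Example 1.1* Replacing the half-plane $\{y_1+y_2\le0\}$ by a staircase, which is a union of quadrants, multiplies its perimeter by about $\sqrt2$. If $y_1$ and $y_2$ are themselves sums of two variables, each face of the staircase can be replaced by a finer staircase, and so on, as in von Koch's curve. After $k$ rounds the gain is exponential in $k$.

Intersecting all the finer staircases would require doubly exponentially many convex pieces. However, only one face matters near a typical boundary point, so each piece needs to refine only one face per round. This brings the count down to $e^{O(k^2)}$. All pieces are monotone in the $y_i$, so they remain convex when each $y_i$ is replaced by a convex function of a Gaussian vector.

Let us place (3) among earlier results. Ball [5] proved $\Gamma(m,1)\le4m^{1/4}$, and Nazarov [6] showed that this order is attained. We refer to [7, 8] for recent work on his construction. Subadditivity gives $\Gamma(m,\ell)\le4\ell m^{1/4}$. The anti-concentration estimates for Gaussian min-max statistics in [9] likewise carry a factor $\ell$. We know of no better general bound in the literature.

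Two analogies would suggest a logarithmic dependence on $\ell$. A union of $\ell$ half-spaces has Gaussian perimeter $O(\sqrt{\log\ell})$ (Nazarov, see [10]), and a Boolean formula in disjunctive normal form with $\ell$ terms has average sensitivity $O(\log\ell)$ [11]. The lower bound in (3) shows that these analogies fail, however large $m$ is.

Several of our tools are borrowed. The random polytopes and the use of normal segments come from [6]. That interior cones control the perimeter of a union is classical in fixed dimension, cf. [12]. The difficulty here is that our polyhedra are arbitrary, so suitable cones must be shown to exist. For this we combine Eldan's stochastic localization [13] with the extension of Royen's correlation inequality [14] due to Nakamura and Tsuji [15].

Section 2 collects background material. Section 3 treats a single polyhedron and produces the interior cones. Section 4 turns to unions and proves both sides of (3); the construction in Section 4.1 is independent of Section 3. Section 5 returns to probability functions and cutting plane models.

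We write $\gamma$ for the standard Gaussian measure, $\phi$ for its density, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 Background Material

### 2.1 Gaussian perimeter

We describe a polyhedron as $K=\{f\le0\}$, where

$$f(z)=\max_i\big(\langle\nu_i,z\rangle-b_i\big),\qquad|\nu_i|=1,\tag{4}$$

with finitely many *rows* $(\nu_i,b_i)$. The function $f$ is convex and 1-Lipschitz.

Put $\gamma^+=\phi\,\mathcal H^{m-1}$. Then $\Gamma(m,\ell)$ is the supremum of $\gamma^+(\partial F)$ over unions $F$ of at most $\ell$ polyhedra $K_j$ with nonempty interior. Near almost every $z\in\partial F$, the set $F$ is a half-space. Its outer normal $\nu(z)$ is that of every $K_j$ containing $z$. We discard the other boundary points and write $\beta(z)=\langle z,\nu(z)\rangle$.

**Lemma 2.1** *If $\Psi$ is a minimum of $\ell$ convex piecewise affine functions and $s<t$, then*

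$$\int_{\{s<\Psi<t\}}|\nabla\Psi|\,d\gamma\le(t-s)\,\Gamma(m,\ell).$$

*Proof* For all but finitely many $r$, the set $\{\Psi\le r\}$ is a union of at most $\ell$ polyhedra with nonempty interior, and its boundary is $\{\Psi=r\}$. Apply the coarea formula. □

### 2.2 A first estimate

The next lemma adapts Nazarov's argument [6] to unions.

**Lemma 2.2** *Let $\rho\ge1$ and $0<\delta\le1/\rho$.*

*i) If $S$ is a Borel subset of the boundary of a polyhedron and $\beta\le\rho$ on $S$, then*
$$\gamma\{z+t\nu(z):z\in S,\ 0<t<\delta\}\ge c\,\delta\,\gamma^+(S).$$

*ii) For $F$ as above, $\gamma^+(\partial F\cap\{\beta>\rho\})\le(\sqrt m+\ell)/\rho$.*

*Proof* The normal segments in i) are disjoint by convexity. On them, $\phi(z+t\nu)=\phi(z)e^{-t\beta-t^2/2}\ge e^{-3/2}\phi(z)$, which gives i).

For ii), the divergence theorem gives
$$\int_{\partial F}\beta\,d\gamma^+=\int_F(m-|z|^2)\,d\gamma\le\sqrt m.$$
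It therefore suffices to show that $\int_{\partial K}\beta_-\,d\gamma^+\le1$ for each polyhedron $K$. Let $p$ be the point of $K$ closest to the origin. Then $\beta\ge\langle p,\nu\rangle$, so we may assume $p\ne0$. Almost every line parallel to $p$ meets $\partial K$ at most twice, and $\langle z,p\rangle\ge|p|^2$ on $K$. Hence
$$\int_{\partial K}\beta_-\,d\gamma^+\le\int_{\partial K}|\langle p,\nu\rangle|\,d\gamma^+\le\frac{2|p|e^{-|p|^2/2}}{\sqrt{2\pi}}\le1.\qquad\square$$

Taking $\rho^2=1+\sqrt m/\ell$ and $\delta=1/\rho$, we obtain

$$\Gamma(m,\ell)\le C\big(\ell+\ell^{1/2}m^{1/4}\big).\tag{5}$$

### 2.3 Gaussian measures conditioned on convex sets

*Concentration* refers to the bound $\gamma\{h\ge\int h\,d\gamma+t\}\le e^{-t^2/2}$ for 1-Lipschitz $h$. We also use that a real log-concave variable $U$ with mean zero and variance one satisfies

$$\mathbb E e^{c|U|}\le2,\qquad\mathbb E U_+\ge c.\tag{6}$$

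Let $K$ be convex with $\gamma(K)>0$. Let $a$ and $B$ be the barycentre and covariance of $\gamma(\cdot\,|K)$. By the Brascamp–Lieb inequality [16], $0\prec B\preceq I$, and the same holds for every exponential tilt of this measure. Since Gaussian laws maximize entropy for a given covariance,

$$|a|^2+\Phi(B)\le2\log\frac1{\gamma(K)},\quad\text{where }\ \Phi(B):=\operatorname{tr}(B-I)-\log\det B\ge\tfrac12\|I-B\|_F^2.\tag{7}$$

Finally, we need the following correlation inequality. It is Theorem 2.4 together with Lemma 2.6 of [15], applied to the functions $h_i\phi$ as in Section 2.2 of that paper.

**Theorem 2.1** (Nakamura–Tsuji) *Let $h_1,h_2\ge0$ be log-concave on $\mathbb R^m$, with $\int h_i\,d\gamma=1$ and $\int z\,h_i(z)\,d\gamma(z)=0$. Then $\int h_1h_2\,d\gamma\ge1$.*

## 3 A Polyhedron Near a Typical Point

In this section $K=\{f\le0\}$ is as in (4), and $L$ is any number exceeding a sufficiently large absolute constant $L_0$. None of the estimates depends on $m$ or on the number of rows.

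We first show that, near most of its points and at a prescribed small scale, $K$ contains a ball of comparable radius. We then turn these balls into cones.

### 3.1 From covariance to chords

**Lemma 3.1** *There is an absolute constant $c_0>0$ with the following property. Let $\gamma(K)\ge e^{-2L}$, let $\mu=\gamma(\cdot\,|K)$ have covariance $B$, and let $|B^{-1/2}w|\le c_0$. Then $D=\{z:z+w\in K,\ z-w\in K\}$ is nonempty and*

$$\int\exp\big(\operatorname{dist}(z,D)^2/8\big)\,d\mu(z)\le e^{CL}.$$

*Proof* Let $a$ be the barycentre of $\mu$ and put $\Lambda(p)=\log\int e^{\langle p,z-a\rangle}d\mu(z)$. By Section 2.3, $|a|\le2\sqrt L$ and $0\le\Lambda(p)\le|p|^2/2$. By (6) and the inequality $e^t\ge1+t+t_+^2/2$, there are $c_1,c_2>0$ such that
$$\Lambda(p)\le1\ \text{ if }|B^{1/2}p|\le8c_1,\qquad\Lambda(p)\ge c_2\ \text{ if }|B^{1/2}p|=c_1.$$

Take $c_0<\min(1,c_2/c_1)$. The functions $\Lambda(p)\mp\langle p,w\rangle$ vanish at $0$ and are positive on the boundary of $\{|B^{1/2}p|\le c_1\}$. They therefore have critical points $p_\pm$ in this ellipsoid. The tilt of $\mu$ by $p_\pm$ has barycentre $a_\pm=a\pm w$, and $|a_\pm|\le3\sqrt L$.

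Translate this tilt by $-a_\pm$, and let $h_\pm$ be the density of the result with respect to $\gamma$:
$$h_\pm(z-a_\pm)=\frac{\mathbf 1_K(z)}{\gamma(K)}\exp\Big(\langle p_\pm,z-a\rangle-\Lambda(p_\pm)-\langle a_\pm,z\rangle+\tfrac12|a_\pm|^2\Big).$$
These functions satisfy the assumptions of Theorem 2.1. Moreover,
$$\int h_\pm^4\,d\gamma=\gamma(K)^{-3}\exp\Big(\Lambda(4p_\pm-3a_\pm)-4\Lambda(p_\pm)-3\langle a_\pm,a\rangle+\tfrac32|a_\pm|^2\Big)\le e^{CL},$$
because $2\Lambda(4p_\pm-3a_\pm)\le\Lambda(8p_\pm)+\Lambda(-6a_\pm)\le CL$.

The product $h_+h_-$ vanishes outside $D-a$. Theorem 2.1 and Hölder's inequality thus give $1\le e^{CL}\gamma(D-a)^{1/2}$. By concentration, $\operatorname{dist}(\cdot,D-a)$ has $\gamma$-mean at most $C\sqrt L$, and hence so does $\operatorname{dist}(\cdot,D)$. Concentration then yields $\int\exp(\operatorname{dist}(z,D)^2/8)\,d\gamma\le e^{CL}$. Finally, $\mu\le e^{2L}\gamma$. □

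### 3.2 Following the covariance across scales

Assume in this subsection that $\gamma(K)\ge e^{-L}$, and let $\mathbb Q=\mathbb P[\,\cdot\,|\,\xi\in K]$. Let $W$ be a Brownian motion independent of $\xi$, and put
$$Y_s=e^{-s}\big((e^s-1)\xi+W_{e^s-1}\big),\qquad K_s=e^{s/2}(K-Y_s).$$
Let $(\mathcal F_s)$ be the filtration of $(Y_s)$. Given $\mathcal F_s$, the vector $e^{s/2}(\xi-Y_s)$ has law $\gamma$ under $\mathbb P$ and law $\gamma(\cdot\,|K_s)$ under $\mathbb Q$. Let $B_s$ be the covariance of the latter law.

This is the stochastic localization of $\gamma(\cdot\,|K)$, see [13, 17]. At time $t=e^s-1$, the conditional covariance $\Sigma_t$ of $\xi$ under $\mathbb Q$ is an Itô process with drift $-\Sigma_t^2$. Since $B_s=(1+t)\Sigma_t$, this reads

$$dB_s=B_s^{1/2}\Big(\sum_{k=1}^mH_{k,s}\,d\widetilde W^k_s+(I-B_s)\,ds\Big)B_s^{1/2},\tag{8}$$

for a $\mathbb Q$-Brownian motion $\widetilde W$ and continuous adapted symmetric matrices $H_{k,s}$. We will not need their form.

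**Lemma 3.2** *Let $0<s_*\le2L$. There are an integer $N\le CL^4$ and stopping times $0=s_0\le\dots\le s_N\le s_*$ with $\gamma(K_{s_i})\ge e^{-2L}$ such that, with $\mathbb Q$-probability at least $1-3e^{-L}$,*

$$s_N=s_*\qquad\text{and}\qquad B_{s_{i+1}}\succeq\tfrac12B_{s_i}\quad(0\le i<N).$$

*Proof* Let $\zeta$ be the minimum of $s_*$ and the first time at which $\gamma(K_s)=e^{-2L}$. Since $\gamma(K_s)=\mathbb P[\xi\in K|\mathcal F_s]$, we have $\mathbb Q[\zeta<s_*]\le e^{-2L}/\gamma(K)\le e^{-L}$. For $s\le\zeta$, (7) gives $\Phi(B_s)\le4L$ and $\|I-B_s\|_F^2\le8L$.

Put $q_s=\int_0^s\sum_k\|H_{k,u}\|_F^2\,du$. By Itô's formula,
$$d\Phi(B_s)=d\mathcal M_s-\|I-B_s\|_F^2\,ds+\tfrac12\,dq_s,\qquad d\mathcal M_s=\sum_k\operatorname{tr}\big((B_s-I)H_{k,s}\big)\,d\widetilde W^k_s.$$
Hence $\frac12q_\zeta\le4L+16L^2-\mathcal M_\zeta$ and $\langle\mathcal M\rangle_\zeta\le8Lq_\zeta$. The exponential supermartingale of $-\mathcal M/(16L)$ shows that $-\mathcal M_\zeta\le\frac14q_\zeta+16L^2$, except with probability $e^{-L}$. When this holds, $q_\zeta\le144L^2$.

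Define
$$s_i=\zeta\wedge\inf\{s:s+q_s\ge iL^{-2}\},\qquad N=\lceil146L^4\rceil.$$
Then $s_N=s_*$, except with probability $2e^{-L}$.

On $[s_i,s_{i+1}]$ consider $R_s=B_{s_i}^{-1/2}B_sB_{s_i}^{-1/2}$, stopped when $\|R_s-I\|_F$ reaches $1/2$. Until then, $B_{s_i}^{-1/2}B_s^{1/2}$ has squared operator norm at most $3/2$. By (8), the accumulated drift of $R$ has Frobenius norm at most $\frac32\sqrt{8L}\,L^{-2}\le\frac14$. Its martingale part has total quadratic variation at most $v=\frac94L^{-2}$.

A continuous martingale $M$ in a Euclidean space, starting at $0$ and with total quadratic variation at most $v$, reaches norm $r$ with probability at most $2e^{-r^2/(2v)}$. Indeed, $\cosh(\lambda|M|)e^{-\lambda^2\langle M\rangle/2}$ is a supermartingale. So $\|R_s-I\|_F$ reaches $1/2$ with probability at most $2e^{-L^2/72}$. A union bound over $i$ completes the proof. □

### 3.3 Interior balls

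For $0<\sigma<1$ write $\xi=Y+\sigma G$, where $Y\sim\mathcal N(0,(1-\sigma^2)I)$ and $G\sim\gamma$ are independent. Put $K^-=\{f\le-\sigma L^{-6}\}$. The distance to the empty set is taken to be infinite.

**Proposition 3.1** *For every polyhedron $K$ and every $0<\sigma<1$,*

$$\mathbb P\big[\xi\in K,\ \operatorname{dist}(Y,K^-)>L\sigma\big]\le L^3\max(\sigma,e^{-L}).$$

*Proof* It suffices to treat $\sigma\ge e^{-L}$. Indeed, if $\lambda=\sigma e^L<1$, write $Y=Y'+\lambda Y''$ with independent $Y'\sim\mathcal N(0,(1-\lambda^2)I)$ and $Y''\sim\mathcal N(0,(1-e^{-2L})I)$. Then condition on $Y'$ and apply the case $\sigma=e^{-L}$ to $f(Y'+\lambda\,\cdot)/\lambda$.

We may also assume $\gamma(K)\ge e^{-L}$. Realize $Y$ as $Y_{s_*}$ with $s_*=2\log(1/\sigma)$, and work on the event of Lemma 3.2. Abbreviate $B_i=B_{s_i}$. Let $\Pi_i$ be the spectral projection of $B_i$ for the eigenvalues at most $1/2$. By (7), its rank is at most $32L$.

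*Step 1: a chain of projections.* For every vector $u$ we have $|\Pi_i^\perp u|\le\sqrt2\,|B_i^{1/2}u|$, and for $i<N$ this is at most $2|B_{i+1}^{1/2}u|$. Splitting a vector $\nu$ according to $\Pi_{i+1}$ gives
$$|\Pi_i^\perp\nu|\le|\Pi_{i+1}^\perp\nu|+2|B_{i+1}^{1/2}\Pi_{i+1}\nu|.$$
Summing over $i$, we find

$$|\Pi_0^\perp\nu|\le2\Big(|B_N^{1/2}\nu|+\sum_{i=1}^N|B_i^{1/2}\Pi_i\nu|\Big).\tag{9}$$

*Step 2: a point with slack.* Let $\bar a=\mathbb E_{\mathbb Q}[\xi|\mathcal F_{s_*}]\in K$. By (7), $|\bar a-Y|\le2\sigma\sqrt L$. By (6), every row $(\nu,b)$ satisfies
$$b-\langle\nu,\bar a\rangle\ge c\,\sigma|B_N^{1/2}\nu|.$$

For each $i$ choose, $\mathcal F_{s_i}$-measurably, an orthonormal basis of the range of $\Pi_i$ consisting of eigenvectors of $B_i$. For a member $u$ of this basis let
$$w=c_0B_i^{1/2}u,\qquad D=\{z:z\pm e^{-s_i/2}w\in K\}.$$
Lemma 3.1, applied to $K_{s_i}$ conditionally on $\mathcal F_{s_i}$, gives $\mathbb E_{\mathbb Q}\exp(e^{s_i}\operatorname{dist}(\xi,D)^2/8)\le e^{CL}$. Since $D$ is convex, Jensen's inequality allows us to replace $\xi$ by $\bar a$. Thus $\operatorname{dist}(\bar a,D)\le Ce^{-s_i/2}\sqrt L$, except with $\mathbb Q$-probability $e^{-2L}$. There are at most $CL^5$ pairs $(i,u)$, so this holds for all of them except with $\mathbb Q$-probability $e^{-L}$.

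Contract the point of $D$ closest to $\bar a$ towards $\bar a$ by the factor $\sigma e^{s_i/2}\le1$. By convexity, the resulting point $z_{i,u}$ satisfies $z_{i,u}\pm\sigma w\in K$. Therefore
$$|z_{i,u}-\bar a|\le C\sigma\sqrt L,\qquad b-\langle\nu,z_{i,u}\rangle\ge c_0\sigma|\langle B_i^{1/2}u,\nu\rangle|\quad\text{for every row}.$$
Let $\bar z$ be the average of $\bar a$ and all the $z_{i,u}$. Then $|\bar z-Y|\le C\sigma\sqrt L$, and (9) gives
$$b-\langle\nu,\bar z\rangle\ge c\,\sigma L^{-5}|\Pi_0^\perp\nu|.$$
This is at least $\sigma L^{-6}$ for every row with $|\Pi_0^\perp\nu|\ge1/2$.

*Step 3: the remaining rows.* These satisfy $|\Pi_0\nu|\ge1/2$, and $\Pi_0$ is deterministic. Each of them therefore has $\langle\nu,u\rangle\ge c/\sqrt L$ for one of at most $64L$ fixed unit vectors $u$. Let $f_u$ be the maximum in (4) over the rows assigned to $u$.

The function $f_u$ increases at rate at least $c/\sqrt L$ along $u$, so
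$$\mathbb P[-L\sigma\le f_u(\xi)\le0]\le CL^{3/2}\sigma.$$
By Jensen's inequality and concentration,
$$f_u(Y)\le\mathbb E[f_u(\xi)|Y]\le f_u(\xi)+2\sigma\sqrt L,$$
except with probability $e^{-2L}$. If $\xi\in K$ and neither exceptional event occurs, then $f_u(\bar z)\le-L\sigma+C\sigma\sqrt L\le-\sigma$.

Altogether, $\bar z\in K^-$ and $|\bar z-Y|\le L\sigma$ on $\{\xi\in K\}$, outside an event of probability at most $4e^{-L}+64L(CL^{3/2}\sigma+e^{-2L})\le L^3\sigma$. □

### 3.4 From balls to cones

Fix $0<\theta\le L^{-10}$ and an integer $1\le k\le L$, and set

$$\sigma=\tfrac14\theta e^{-L/k},\qquad r=\sigma/16.\tag{10}$$

Let $\mathbf Z$ be an $m\times k$ matrix with independent standard Gaussian columns $Z_1,\dots,Z_k$, independent of $\xi$. We say that $z\in K$ *escapes* if $z\cos\psi+\mathbf Z\omega\sin\psi\in K$ for some $\omega\in\mathbb S^{k-1}$ and $\psi\in[\sigma,\theta]$.

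**Lemma 3.3** *We have $\mathbb P[\xi\in K\text{ and }\xi\text{ does not escape}]\le e^{-L}$.*

*Proof* The random set $\Omega=\{v\in\mathbb S^k:(\xi,\mathbf Z)v\in K\}$ has a rotation invariant law. Call $v\in\Omega$ lonely if no point of $\Omega$ lies at an angle in $[\sigma,\theta]$ from it. The event in question says that the first basis vector is lonely.

Any two lonely points in a fixed cap of radius $\theta/2$ are less than $\sigma$ apart, so they all lie in one cap of radius $\sigma$. By invariance, the probability is at most the ratio of the areas of these caps. This ratio is at most $(4\sigma/\theta)^k=e^{-L}$. □

We can now state the main result for a single polyhedron.

**Theorem 3.1** *With parameters as in (10), there is a Borel set $\mathcal E\subseteq K$ with $\gamma(\mathcal E)\le4L^3\max(\sigma,e^{-L})$ such that, for all $z\in K\setminus\mathcal E$ and $\tau\in[4\theta,8\theta]$,*

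$$\mathbb P\big[f\big(z+r(Z-\tau z)\big)\le-4rL^{-8}\big]\ge L^{-23k},\qquad Z\sim\gamma.$$

*Proof* If $\gamma(K)<e^{-L}$, take $\mathcal E=K$. Otherwise $f(0)\le L$ by (7), since $K$ contains its barycentre. Let $K\setminus\mathcal E$ consist of those $z\in K$ for which

- (a) $\mathbb P[\operatorname{dist}(Y,K^-)\le L\sigma\mid\xi=z]\ge1/2$, and
- (b) $z$ escapes with probability at least $1/2$.

The bound on $\gamma(\mathcal E)$ follows from Proposition 3.1, Lemma 3.3 and Markov's inequality. Fix such a $z$ and a value of $\tau$, and define the convex 1-Lipschitz function
$$g(v)=\frac{f\big((1-r\tau)z+4rv\big)}{4r}-2\theta L.$$

We claim that

$$g(v)\le\frac{f\big((1-\alpha)z+tv\big)}{t}\qquad\text{whenever }t\ge8r,\ \ 0\le\alpha\le\theta t.\tag{11}$$

To see this, put $\lambda=4r/t\le1/2$. The point $(1-r\tau)z+4rv$ is a convex combination of $(1-\alpha)z+tv$, the origin and $z$. The first two weights are $\lambda$ and $r\tau-\lambda\alpha\in[0,8r\theta]$. Now use $f(0)\le L$ and $f(z)\le0$. In particular, $g(0)\le0$.

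Given $\xi=z$, the vector $Y$ has the law of $(1-\sigma^2)z+tZ$ with $t=\sigma\sqrt{1-\sigma^2}$. The function
$$h(v)=t^{-1}\operatorname{dist}\big((1-\sigma^2)z+tv,\,K^-\big)$$
is convex and 1-Lipschitz. By (a) and concentration, $h(0)\le\mathbb Eh(Z)\le3L$. Hence $h$ vanishes at some point $v_0$ with $|v_0|\le3L$. From (11) with $\alpha=\sigma^2$ we obtain
$$g(v_0)\le-L^{-6},\qquad\mathbb Eg(Z)\le\mathbb Eh(Z)\le3L.$$

Next use (11) with $\alpha=1-\cos\psi$ and $t=\sin\psi$. By (b), with probability at least $1/2$ there is $\omega\in\mathbb S^{k-1}$ with $g(\mathbf Z\omega)\le0$. By concentration, with probability at least $3/4$ we have $g(\pm Z_i)\le4L$ for all $i$. Suppose that both events occur.

Let $\omega'$ be the point closest to $\omega$ in a fixed $L^{-10}$-net of $\mathbb S^{k-1}$ with at most $(3L^{10})^k$ elements. Convexity and $g(0)\le0$ give
$$g(\mathbf Z\omega'/2)\le\tfrac12g\big(\mathbf Z(\omega'-\omega)\big)\le2L\|\omega'-\omega\|_1\le L^{-8}.$$
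For each fixed element $\omega'$ of the net, $\mathbf Z\omega'$ is standard Gaussian. The set $\mathcal A=\{v:g(v/2)\le L^{-8}\}$ therefore satisfies
$$\gamma(\mathcal A)\ge\tfrac14(3L^{10})^{-k}\ge L^{-11k}.$$

Put $w=v_0/L$, so that $|w|\le3$. For $v\in\mathcal A$, convexity gives
$$g\big((v+w)/4\big)\le\tfrac12L^{-8}-\tfrac14L^{-7}\le-2L^{-8}.$$
The Cauchy–Schwarz inequality gives $\gamma(\mathcal A+w)\ge e^{-|w|^2}\gamma(\mathcal A)^2\ge L^{-23k}$. Thus $g(Z/4)\le-2L^{-8}$ with probability at least $L^{-23k}$. Since $2\theta L\le L^{-8}$, the result follows. □

## 4 Unions of Polyhedra

### 4.1 A union with large perimeter

Our building block is a functional version of Nazarov's random polytope [6].

**Lemma 4.1** *For every $d\ge1$ there is a function $y(z)=\max_{i\le p}\langle u_i,z\rangle-b$ on $\mathbb R^d$, with all $|u_i|\ge1/2$, whose Gaussian mean is zero and whose Gaussian variance is at most $Cd^{-1/2}$.*

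*Proof* For bounded $d$ take a coordinate function. For large $d$ let $p=\lceil e^{\sqrt d}\rceil$ and draw the $u_i$ independently from $\mathcal N(0,I/d)$. All of them have norm at least $1/2$ with probability at least $1-pe^{-cd}\ge3/4$.

For an independent standard Gaussian $\xi\in\mathbb R^d$ we have $\max_i\langle u_i,\xi\rangle=M|\xi|/\sqrt d$. Here $M$ is the maximum of $p$ independent standard normal variables and is independent of $\xi$. It is classical that $\operatorname{Var}M\le C/\log p$ and $\mathbb EM^2\le C\log p$, e.g., [18]. Hence
$$\mathbb E\Big(\max_i\langle u_i,\xi\rangle-\mathbb EM\Big)^2\le\frac C{\log p}+\frac{C\log p}d\le\frac C{\sqrt d}.$$
Markov's inequality provides suitable vectors $u_i$, and $b$ is chosen to make the mean zero. □

**Proposition 4.1** *For every integer $k\ge0$ and every $m\ge2^k$,*
$$\Gamma\big(m,2^{6k^2}\big)\ge c\,(1.1)^k\,m^{1/4}.$$

*Proof* Let $N=2^k$ and $d=\lfloor m/N\rfloor$. Place copies $y_v$, $v\in\{0,1\}^k$, of the function of Lemma 4.1 on disjoint blocks of $d$ coordinates. Let $\kappa^2=Cd^{-1/2}$ be the bound on their variance.

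For shorter binary words define $y_v=(y_{v0}+y_{v1})/2$. Every $y_v$ is convex and piecewise affine, and $y_\emptyset$ has variance at most $\kappa^2/N$. Put
$$h_i=64^{-i}\kappa/\sqrt N,\qquad R=2Nh_0,\qquad\mathcal O=\{z:|y_v(z)|<R\text{ for all }v\in\{0,1\}^k\}.$$
By Chebyshev's inequality, the set $\mathcal O'=\mathcal O\cap\{|y_\emptyset|<2h_0\}$ has measure at least $1/2$.

*The construction.* Let $U_0,\dots,U_{k-1}$ be independent and uniform on $[0,1)$, and consider the grids
$$\mathcal G_i=h_i(U_i+\mathbb Z)\cap[-2R,2R].$$
For words of length $k$ put $\Psi_v=y_v$. For a word of length $i<k$ put

$$\Psi_v=\min_{s\in\mathcal G_i}\ \min\Big\{\max\big(\Psi_{v0}-s,\ y_{v1}+h_{i+1}+s\big),\ \max\big(y_{v0}+h_{i+1}-s,\ \Psi_{v1}+s\big)\Big\}.\tag{12}$$

Each maximum in (12) has at most one nonconvex entry. So if $\Psi_{v0}$ and $\Psi_{v1}$ are minima of $\ell'$ convex piecewise affine functions, then $\Psi_v$ is a minimum of $2|\mathcal G_i|\ell'$ such functions. We have
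$$2|\mathcal G_i|\le2(8N\cdot64^i+1)\le2^{k+6i+5},\qquad\sum_{i<k}(k+6i+5)\le6k^2.$$
Thus $\Psi:=\Psi_\emptyset$ is a minimum of at most $2^{6k^2}$ convex piecewise affine functions.

*The values of $\Psi$.* We claim that on $\mathcal O$, for words of length $i$,

$$y_v\le\Psi_v\le y_v+h_i.\tag{13}$$

This is clear for $i=k$. Assume it for length $i+1$ and put $\Delta_v=(y_{v0}-y_{v1})/2$. Then
$$y_{v0}-s=y_v+(\Delta_v-s),\qquad y_{v1}+s=y_v-(\Delta_v-s).$$
Consequently, both maxima in (12) lie in the interval

$$y_v+|\Delta_v-s|+[0,h_{i+1}].\tag{14}$$

Since $|\Delta_v|<R$, the grid point $s^*$ closest to $\Delta_v$ is at distance $\varepsilon_v\le h_i/2$ from it. This proves (13). In particular, $|\Psi|<3h_0$ on $\mathcal O'$.

*The gradient of $\Psi$.* Fix $z\in\mathcal O$ and a word $v$ of length $i<k$. Suppose that

$$h_{i+1}<\varepsilon_v(z)<h_i/2-h_{i+1}.\tag{15}$$

By (14), the minimum in (12) is attained at $s^*$. If $\Delta_v>s^*$, the first maximum equals $\Psi_{v0}-s^*$, and by (13) the second one is not smaller. Hence $\Psi_v=\Psi_{v0}-s^*$. If $\Delta_v<s^*$, then likewise $\Psi_v=\Psi_{v1}+s^*$. As $\mathcal O$ is open and (15) is strict, the identity persists near $z$.

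Start from the empty word and, as long as (15) holds, pass to the child selected in this way. The word reached at length $i$ depends only on $U_0,\dots,U_{i-1}$. Given these, $\varepsilon_v(z)$ is uniform on $[0,h_i/2]$, so (15) holds with probability $15/16$.

With probability $(15/16)^k$ we therefore reach a word $v$ of length $k$. In that case $\Psi-y_v$ is constant near $z$. Since $|\nabla y_v|\ge1/2$ almost everywhere, Fubini's theorem provides a choice of the grids for which
$$\int_{\mathcal O'}|\nabla\Psi|\,d\gamma\ge\tfrac14(15/16)^k.$$
Lemma 2.1 now gives
$$\Gamma\big(m,2^{6k^2}\big)\ge\frac{(15/16)^k}{24h_0}\ge c\,(15/16)^kN^{1/2}(m/N)^{1/4}.$$
It remains to note that $2^{1/4}\cdot15/16>1.1$. □

**Theorem 4.1** *For all $m,\ell\ge1$, we have $\Gamma(m,\ell)\ge c\big(\ell+m^{1/4}e^{c\sqrt{\log\ell}}\big)$.*

*Proof* Taking $\ell$ disjoint slabs inside $\{|z_1|\le1\}$ gives $\Gamma(m,\ell)\ge c\ell$. Let $k=\lfloor\sqrt{(\log_2\ell)/6}\rfloor$. If $2^k\le m$, apply Proposition 4.1. Otherwise $(1.1)^km^{1/4}\le2^k\le\ell$, and the slabs suffice. □

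### 4.2 The construction is nearly optimal

**Theorem 4.2** *For all $m\ge1$ and $\ell\ge3$,*
$$\Gamma(m,\ell)\le C\ell\log^{11}\ell+m^{1/4}e^{C\sqrt{\log\ell\,\log\log\ell}}.$$

*Proof* Let $F$ be the union of the polyhedra $K_j=\{f_j\le0\}$, $j\le\ell$, described as in (4). Set
$$L=\max(L_0,\log\ell),\qquad\rho=m^{1/4},\qquad\theta=L^{-10}/\rho,\qquad k=\big\lceil\sqrt{L/\log L}\,\big\rceil.$$
Take $\sigma$ and $r$ from (10), and put $\delta=rL^{-8}$. We split $\partial F$ into three parts.

*Distant facets.* By Lemma 2.2 ii), the part on which $\beta>\rho$ has measure at most $\rho+\ell$.

*Exceptional points.* Let $\mathcal E_j$ be the union of the set given by Theorem 3.1 for $f_j-\delta$ and the ball $\{|z|<\sqrt m-L+1\}$. By concentration, this ball has measure at most $e^{-L}$.

Let $S_j$ consist of those $z\in\partial K_j$ with $\beta(z)\le\rho$ such that $z+t\nu(z)\in\mathcal E_j$ for almost every $t\in(0,\delta)$. Lemma 2.2 i) and $\ell\le e^L$ yield
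$$\sum_j\gamma^+(S_j)\le\frac{C\ell L^3\max(\sigma,e^{-L})}{\delta}\le CL^{11}\big(\ell+\sigma^{-1}\big).$$

*The remaining part $S$.* Each $z\in S$ lies on some $\partial K_j$ and within distance $\delta$ of a point of $\{f_j\le\delta\}\setminus\mathcal E_j$. Consequently $|z|^2\ge m-2L\sqrt m$. Since $f_j$ is 1-Lipschitz, Theorem 3.1 also gives

$$\mathbb P\big[f_j\big(z+r(Z-\tau z)\big)\le-2\delta\big]\ge L^{-23k}\qquad\text{for all }\tau\in[4\theta,8\theta].\tag{16}$$

Consider the random line $X_t=\xi+tV$, where $V\sim\gamma$ is independent of $\xi$. Let $T$ be the number of $t\in J=[-6\theta,-5\theta]$ such that $X_t\in\partial F$ and the segment $(X_t,X_{t+r}]$ lies in $\operatorname{int}F$. Such times are $r$-separated, so $T\le1+\theta/r\le2\theta/r$.

Let $\phi_t$ be the density of $\mathcal N(0,(1+t^2)I)$. The area formula for the map $(z,t)\mapsto z-tV$ on $\partial F\times J$ gives

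$$\mathbb ET=\int_J\int_{\partial F}\phi_t(z)\,\mathbb E\Big[|\langle V,\nu(z)\rangle|\,\mathbf 1_{\{(z,z+rV]\subseteq\operatorname{int}F\}}\ \Big|\ X_t=z\Big]\,d\mathcal H^{m-1}(z)\,dt.\tag{17}$$

Let $z\in S$ and $t\in J$. Given $X_t=z$, the vector $V$ has the law of $(Z-\tau z)/\sqrt{1+t^2}$, where $\tau=|t|/\sqrt{1+t^2}\in[4\theta,8\theta]$. On the event in (16), the segment $(z,z+rV]$ lies in $\operatorname{int}K_j$. On that event we also have $|\langle V,\nu(z)\rangle|\ge\delta/r=L^{-8}$, because $f_j(z')\ge\langle\nu(z),z'-z\rangle$ for all $z'$. The conditional expectation in (17) is thus at least $L^{-23k-8}$. Furthermore,
$$\log\frac{\phi_t(z)}{\phi(z)}\ge-\frac{mt^2}2+\frac{t^2|z|^2}{2(1+t^2)}\ge-Lt^2\sqrt m-\frac{mt^4}2\ge-1.$$

It follows that $2\theta/r\ge e^{-1}\theta L^{-23k-8}\gamma^+(S)$. Hence
$$\gamma^+(S)\le CL^{23k+18}e^{L/k}\rho\le e^{C\sqrt{L\log L}}\rho.$$
The terms $\rho$ and $CL^{11}\sigma^{-1}$ obey the same bound. Adding the three parts completes the proof. □

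## 5 Application

We first translate the estimates into statements about (1). The large moduli already occur at points where the results of [4] guarantee smoothness.

**Theorem 5.1** *Let $\xi$ be standard Gaussian in $\mathbb R^m$, and let the matrices $A_j$ in (1) be constant with unit rows. Then (2) holds.*

*Conversely, let $\varepsilon>0$. There are such matrices, right-hand sides $b_{ij}(x)=b_{ij}+x$ with $x\in\mathbb R$, and a point $\bar x$ satisfying the assumptions of [4, Theorems 4.1 and 4.2], such that*
$$\varphi'(\bar x)>\Gamma(m,\ell)-\varepsilon.$$

*Proof* Put $\Psi(z)=\min_j\max_i(\langle a_{ij},z\rangle-b_{ij}(x))$, where $a_{ij}$ is the $i$th row of $A_j$. Let $t=\max_j\|b_j(x)-b_j(x')\|_\infty$. Then $\varphi(x')-\varphi(x)\le\gamma\{0<\Psi\le t\}$. Since $|\nabla\Psi|=1$ almost everywhere, Lemma 2.1 bounds this by $t\,\Gamma(m,\ell)$. Exchanging $x$ and $x'$ gives (2).

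For the converse, take the rows of a union $F$ with $\gamma^+(\partial F)>\Gamma(m,\ell)-\varepsilon$. For $x>0$ the set $\bigcup_jM_j(x)$ contains the $x$-neighbourhood of $F$. Thus
$$\varphi(x_0)-\varphi(0)>(\Gamma(m,\ell)-\varepsilon)\,x_0$$
for some small $x_0>0$. By (2), this inequality survives a small perturbation that makes the $b_{ij}$ pairwise distinct.

As $\varphi$ is Lipschitz, $\varphi'>\Gamma(m,\ell)-\varepsilon$ on a set of positive measure. For all but finitely many $x$, the numbers $|b_{ij}+x|$ are nonzero and pairwise distinct. At such $x$ the mean lies on none of the hyperplanes and, the rows being unit vectors, the qualification condition [4, (40)] holds. The growth condition of [4] is automatic for Gaussian laws. □

The unions that motivated [4] are special. They come from a constraint $g_1\le g_2$ between two cutting plane models, with one polyhedron for each cut of $g_2$. For these, the contributions of $\ell$ and $m$ simply add.

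**Proposition 5.1** *Let $g_1$ be convex and piecewise affine, and let $g_2=\max_{j\le\ell}\lambda_j$ with $\lambda_j$ affine. Let $F$ be the union of those polyhedra $\{g_1\le\lambda_j\}$ that have nonempty interior. Then $\gamma^+(\partial F)\le C(\ell+m^{1/4})$.*

*Proof* Let $E$ be the span of the slopes of the $\lambda_j$, with orthogonal projection $\Pi$. We have
$$\gamma^+(\partial F)\le\int_{\partial F}|\Pi\nu|\,d\gamma^++\int_{\partial F}|\Pi^\perp\nu|\,d\gamma^+.$$
By the coarea formula, these integrals are the Gaussian averages of the perimeters of the sections of $F$ parallel to $E$ and to $E^\perp$, respectively.

Sections parallel to $E$ are unions of $\ell$ polyhedra in dimension at most $\ell$, so (5) bounds their perimeter by $C\ell$. On a section parallel to $E^\perp$ the function $g_2$ is constant. Almost every such section of $F$ is therefore a single polyhedron up to a null set, and has perimeter at most $Cm^{1/4}$. □

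*Remark 5.1* For $m\ge\ell^4$, Proposition 5.1 gives the same order $m^{1/4}$ as for one polyhedron. By Theorem 4.1, a general union of $\ell$ polyhedra can be worse by a factor $ce^{c\sqrt{\log\ell}}$. A quantitative theory of DC probabilistic constraints therefore loses something by treating them as arbitrary unions.

## 6 Concluding Remarks

For Gaussian laws and decision dependent right-hand sides, we have shown how far the Lipschitz continuity established in [4] can be made quantitative, uniformly in the number of rows. When $m\ge\ell^4$, the best modulus is $m^{1/4}\exp((\log\ell)^{1/2+o(1)})$.

The two sides of (3) still differ by a factor $\sqrt{\log\log\ell}$ in the exponent and by a power of $\log\ell$ in the additive term. Our construction uses a very large number of rows, and we have not determined the modulus when that number is prescribed. Decision dependent matrices and other elliptical laws are also not covered.
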